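# Cut Width Determines the Round Complexity of Hybrid-Order Split Learning with Fresh Samples, up to Logarithmic Factors

Claude

*Autonomous unpublished manuscript*

## Abstract

In hybrid-order split learning, a client with $d$ parameters runs only forward passes, and a server backpropagates down to a cut layer of width $D$. With $P$ perturbations per sample, HO-SFL (Chen et al., 2026) reaches an $\epsilon$-stationary point in $O(\epsilon^{-4}(1+d/P))$ rounds. We determine how far this can be improved when each round uses one fresh sample, both sub-models are black boxes, and the smoothness, variance and regularity bounds of that analysis hold globally with unit constants. For small $\epsilon$, $P\le d$ and $\min\{D,\epsilon^2d\}\gtrsim\log(d/\epsilon)$, the minimax number of rounds is

$$
\widetilde\Theta\Big(\epsilon^{-4}\big(1+d_{\rm eff}/P\big)\Big),\qquad d_{\rm eff}=\min\Big\{d,\ \epsilon d+\frac{dD}{\epsilon P}+\frac{D}{\epsilon^2}\Big\}.
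$$

Hence HO-SFL is optimal up to logarithmic factors when $P\le D/\epsilon$ or $d\le D/\epsilon^2$. For $d\ge D/\epsilon^3$, the optimal number of rounds falls as $1/P^2$ while $P$ grows from $D/\epsilon$ to $D/\epsilon^2$. The forward-pass budget then drops from order $d\epsilon^{-4}$ to order $d\epsilon^{-3}$. The lower bound covers all adaptive randomized algorithms. The matching algorithm uses more memory than HO-SFL.

## 1 Introduction

Split learning places the first layers of a network on a client and the rest on a server. Hybrid-order methods spare the client the memory cost of backpropagation (BP). In HO-SFL (Chen et al., 2026), the server returns the gradient $\lambda$ of the loss with respect to the activation, and the client pairs it with $P$ finite differences of its own output. The expected squared gradient norm after $T$ rounds is $O(\sqrt{d/(PT)})$. At this rate the client needs order $d\epsilon^{-4}$ forward passes for every $P\le d$.

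Existing results do not show whether this cost is necessary. The $\Omega(d\epsilon^{-4})$ lower bound of Xia and Yuan (2026) concerns scalar evaluations of Lipschitz sample functions. A split client is better placed: each forward pass returns $D$ numbers, the server supplies exact derivatives, and the regularity bound of HO-SFL makes the client map smooth for every sample. Standard variance reduction does not apply either, because it needs the whole sample loss to be smooth in mean square, while HO-SFL assumes smoothness only of the expected loss. This leaves the following question.

*Can a BP-free client use its vector-valued activations to beat the rate of HO-SFL, and by how much?*

The answer depends on the cut width $D$, which does not appear in the HO-SFL bound. Our contributions, in the black-box, fresh-sample model of Section 3.1 and under Assumptions 4.1–4.3, are as follows.

- We give an algorithm that tracks a subspace of dimension $\widetilde O(D/\epsilon^2)$ that nearly contains the client gradient. With $P\approx D/\epsilon^2\le d$, it uses $\widetilde O(d\epsilon^{-3}+D\epsilon^{-6})$ forward passes.
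- We prove a matching lower bound for every $P\le d$, provided that $\epsilon$ is small and $\min\{D,\epsilon^2d\}\gtrsim\log(d/\epsilon)$. It holds even when the algorithm sees every activation and may call the server at artificial activations.
- In this range, the two bounds give the minimax round complexity up to logarithmic factors. They show that HO-SFL is near-optimal for small $P$, and they locate the point where the speedup in $P$ becomes quadratic.

## 2 Related Work

We discuss hybrid-order methods, lower bounds, and the techniques behind our algorithm.

### 2.1 Hybrid-Order Split Learning

HOSL (Lnu et al., 2026) has the same rate as HO-SFL. The analysis of split forward gradients by Qin and Huang (2026) has the same penalty $d/P$. HERON-SFL (Kou et al., 2026) removes the dimension by assuming a Hessian of low effective rank. We make no rank assumption, and the low-dimensional structure that we use comes from the cut itself. We know of no earlier minimax bound for this problem that involves $D$.

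### 2.2 Lower Bounds for Stationary Points

Carmon et al. (2020) and Arjevani et al. (2023) proved the $\epsilon^{-2}$, $\epsilon^{-3}$ and $\epsilon^{-4}$ first-order bounds using chain functions, random directions and soft projections. We use all three devices.

The closest results are the $\Omega(d\epsilon^{-4})$ bounds for scalar oracles by Zhang et al. (2026), on a ball, and by Xia and Yuan (2026), on the whole space. Both allow sample reuse, which our model does not. Xia and Yuan open each link of a chain through an estimation task in a separate block of variables. Zhang et al. compare the true run with a shadow run that reveals hidden directions on a schedule. Our proof shares these two ideas.

Their bounds cannot hold throughout our class, since our algorithm beats them. Our construction must keep the client smooth for every sample. It must also limit what vector-valued queries reveal about tasks that have not yet been reached.

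### 2.3 Variance Reduction and Subspace Learning

Zeroth-order variants of SPIDER use $O(d\epsilon^{-3})$ evaluations when the entire sample loss is smooth (Fang et al., 2018; Ji et al., 2019). Our nested reference points resemble those of Zhou et al. (2018), but they carry subspaces instead of gradient estimates.

The leading eigenspace of $\mathbb E[J^\top J]$, for a Jacobian $J$, is known as an active subspace (Zahm et al., 2020). Such subspaces have been estimated from finite differences (Constantine et al., 2015) and used in black-box optimization (Choromanski et al., 2019). Our sketch is a noisy randomized range finder (Halko et al., 2011). A quadratic gain from the number of measurements per sample is known in compressive covariance estimation (Azizyan et al., 2015). Saad-Falcon et al. (2025) pair an adaptive measurement with a random one to estimate a principal eigenvector.

## 3 Methodology

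This section defines the oracle model, explains the role of the cut width, and presents the algorithm. Matrix norms are operator norms unless marked otherwise, and $c,C$ denote positive universal constants. The notation $\widetilde O,\widetilde\Omega,\widetilde\Theta$ hides powers of $\log(d/\epsilon)$. We fix the even integer $r=2\lceil C_1\log(d/\epsilon)\rceil$, where $C_1$ is a large constant.

### 3.1 System Model

Let $\theta=(\theta_c,\theta_s)\in\mathbb R^d\times\mathbb R^{d_s}$. An instance consists of a distribution of samples $\xi$, a client map $f(\theta_c;\xi)\in\mathbb R^D$, and a server loss $h(z,\theta_s;\xi)$. Both maps are continuously differentiable. Set

$$
\ell(\theta;\xi)=h(f(\theta_c;\xi),\theta_s;\xi),\qquad \mathcal L(\theta)=\mathbb E\,\ell(\theta;\xi).
$$

Write $J(\theta_c;\xi)\in\mathbb R^{D\times d}$ for the Jacobian of $f$, and $\lambda(\theta;\xi)$ for $\nabla_zh$ at $z=f(\theta_c;\xi)$.

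Each **round** draws a fresh, unobserved sample $\xi$. The algorithm may then make, adaptively and in any order:

- up to $P+1$ **forward passes**, each returning $f(\theta_c;\xi)$ at a chosen $\theta_c$;
- up to $P+1$ **server calls**, each returning $h$, $\nabla_zh$ and $\nabla_{\theta_s}h$ at a chosen $(z,\theta_s)$.

HO-SFL with one sampled client makes $P+1$ forward passes and one server call per round. A communication round with $K$ identically distributed clients counts as $K$ of our rounds.

### 3.2 Theoretical Motivation: One Subspace for Every Server

The client gradient is $\nabla_{\theta_c}\mathcal L=\mathbb E[J^\top\lambda]$. Suppose that $\|J\|,\|\lambda\|\le1$, and let $\Sigma=\mathbb E[J^\top J]$. For every unit vector $v$,

$$
\langle v,\mathbb E[J^\top\lambda]\rangle=\mathbb E\langle Jv,\lambda\rangle\le\sqrt{v^\top\Sigma v}. \tag{1}
$$

Since $\operatorname{tr}\Sigma\le D$, at most $D/\epsilon^2$ eigenvalues of $\Sigma$ exceed $\epsilon^2$. Their eigenspace contains the client gradient up to error $\epsilon$, whatever $\lambda$ is.

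The feedback $\lambda$ may change abruptly between iterations, but the Jacobian changes slowly. We can therefore update the subspace cheaply from Jacobian differences, and estimate the gradient afresh inside it.

### 3.3 The Subspace-Tracking Algorithm

Let $\bar l=\lceil\log_2(1/\epsilon)\rceil$. The level $l(t)$ of iteration $t\ge0$ is the largest $l\le\bar l$ such that $2^l$ divides $t$. Define

$$
M_t(\xi)=\begin{cases}J(\theta_c^t;\xi),&l(t)=\bar l,\\ J(\theta_c^t;\xi)-J(\theta_c^{t-2^{l(t)}};\xi),&l(t)<\bar l.\end{cases}
$$

Passing from $t$ to $t-2^{l(t)}$ raises the level. Repeating this until level $\bar l$ gives a set $I_t\subseteq\{0,\dots,t\}$ with

$$
J(\theta_c^t;\xi)=\sum_{s\in I_t}M_s(\xi),\qquad |I_t|\le\bar l+1. \tag{2}
$$

> **Algorithm 1: Subspace tracking**
>
> Set $\theta^0=0$ and $N_0=\lceil32/\epsilon^2\rceil$. For $t=0,\dots,N_0-1$:
>
> 1. *Subspace update.* Compute $\mathcal V_t=\text{Sketch}\big(M_t/(2^{l(t)}\epsilon),\delta_t\big)$, where $\delta_t=2^{-l(t)}/(16(\bar l+1))$.
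> 2. *Gradient estimation.* Let $\Pi_t$ project onto $\sum_{s\in I_t}\mathcal V_s$. Run the HO-SFL estimator at $\theta^t$ with perturbations from $\mathcal N(0,\Pi_t)$. Combine its outputs by median of means into $g^t$ (Appendix A.3).
> 3. *Model update.* If $\|g^t\|\le\epsilon/2$, return $\theta^t$. Otherwise set $\theta^{t+1}=\theta^t-\frac\epsilon4\,g^t/\|g^t\|$.
>
> If the loop finishes, return $\theta^{N_0}$.

> **Algorithm 2: $\text{Sketch}(M,\delta)$**
>
> 1. Set $p=\lfloor(P-1)/4\rfloor$, $m_0=\lceil C(D/\delta^2+r)\rceil$ and $n_0=\lceil Cr\nu\rceil$, where $\nu=\delta^{-2}\big(1+\frac{d+m_0}p\big)\big(1+\frac{m_0}p\big)$.
> 2. Draw $\Omega\in\mathbb R^{d\times m_0}$ with independent $\mathcal N(0,1/m_0)$ entries.
> 3. In each of $n_0$ rounds, draw $U\in\mathbb R^{d\times p}$ and $V\in\mathbb R^{m_0\times p}$ with independent $\mathcal N(0,1/p)$ entries. With $M=M(\xi)$, compute $X=U(MU)^\top(M\Omega V)V^\top$.
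> 4. Return the range of the average $\bar X$ of these matrices.

The products $MU$ and $M\Omega V$ are obtained by finite differences, using at most $4p+2\le P+1$ forward passes. These passes yield $p^2$ inner products between activation differences, which is the source of the quadratic speedup.

## 4 Complexity Analysis

We state the assumptions, the guarantee for the sketch, and the matching bounds. Full proofs are in Appendix A.

### 4.1 Assumptions

We use the conditions of Chen et al. (2026) for a single data distribution, with all constants equal to one. They define the regularity bound $\Gamma$ along the trajectory of their method. To obtain a class that does not depend on an algorithm, we impose it everywhere.

**Assumption 4.1 (Smoothness and gap).** $\nabla\mathcal L$ is $1$-Lipschitz, and $\mathcal L(0)-\inf\mathcal L\le1$.

**Assumption 4.2 (Unbiasedness and variance).** For all $\theta$, $\mathbb E\nabla\ell=\nabla\mathcal L$ and $\mathbb E\|\nabla\ell-\nabla\mathcal L\|^2\le1$.

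**Assumption 4.3 (Regularity).** For all $\theta$ and $\xi$, $\|\lambda(\theta;\xi)\|\le1$ and $\|J(\theta_c;\xi)\|\le1$. For all $\xi$, $J(\cdot\,;\xi)$ is $1$-Lipschitz.

Let $T^*$ be the least $T$ such that, for every $d_s$, some randomized $T$-round algorithm achieves $\mathbb E\|\nabla\mathcal L(\hat\theta)\|^2\le\epsilon^2$ on all instances satisfying these assumptions.

### 4.2 Properties of the Sketch

**Proposition 4.4 (Uniform gradient capture).** Let $M$ be a random $D\times d$ matrix with $\|M\|\le1$. Let $P\ge5$, $\delta\in(0,1]$ and $r\ge C\log(2dD/\delta)$. With probability at least $1-3e^{-r}$, the matrix $\bar X$ of Algorithm 2, formed with exact products, has the following property. Whenever $\|\hat X-\bar X\|\le\delta^2/10$,

$$
\operatorname{dist}\big(\mathbb E[M^\top\lambda],\operatorname{range}\hat X\big)\le2\delta
$$

for all random vectors $\lambda$ with $\|\lambda\|\le1$. The expectation is over a fresh copy of $M$, on which $\lambda$ may depend arbitrarily.

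### 4.3 Main Results

Define

$$
d_{\rm eff}=\min\Big\{d,\ \epsilon d+\frac{dD}{\epsilon P}+\frac D{\epsilon^2}\Big\}.
$$

**Theorem 4.5 (Upper bound).** If $\epsilon\le1/5$ and $1\le P\le d$, then
$$T^*=\widetilde O\big(\epsilon^{-4}(1+d_{\rm eff}/P)\big).$$
One server call per round, made at the true activation, suffices.

**Theorem 4.6 (Lower bound).** If $\epsilon\le c$, $1\le P\le d$ and $\min\{D,\epsilon^2d\}\ge C\log(d/\epsilon)$, then
$$T^*=\widetilde\Omega\big(\epsilon^{-4}(1+d_{\rm eff}/P)\big).$$
The hard instances have $d_s\le D/\epsilon^2$.

**Corollary 4.7 (Regimes).** Under the conditions of Theorem 4.6, $T^*=\widetilde\Theta(d/(P\epsilon^4))$ whenever $P\le D/\epsilon$ or $d\le D/\epsilon^2$. If $d\ge D/\epsilon^3$, the full picture is:

| Perturbations per sample | $T^*$, up to logarithms | Gain over the HO-SFL bound |
|---|---|---|
| $P\le D/\epsilon$ | $d/(P\epsilon^4)$ | $1$ |
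| $D/\epsilon\le P\le D/\epsilon^2$ | $dD/(P^2\epsilon^5)$ | $\epsilon P/D$ |
| $D/\epsilon^2\le P\le\epsilon d$ | $d/(P\epsilon^3)$ | $1/\epsilon$ |
| $\epsilon d\le P\le d$ | $1/\epsilon^4$ | $d/P$ |

*Proof.* Either condition in the first claim gives $d_{\rm eff}=d$. If $d\ge D/\epsilon^3$, then $D/\epsilon^2\le\epsilon d$, so $d_{\rm eff}\asymp d\min\{1,\epsilon+D/(\epsilon P)\}$. Substitute this into the two theorems. ∎

**Remark 4.8.** The experiments of Chen et al. use $P=2$ or $P=5$ by default, far below the threshold $D/\epsilon$. For such $P$, and under the conditions of Theorem 4.6, no algorithm improves their worst-case single-client rate by more than logarithmic factors.

## 5 Hard Instances

The server holds a chain of about $\epsilon^{-2}$ hidden directions $u_i$. For half of the indices $i$, the direction $u_i$ is released only when the client points along a hidden target $a_i$. The targets are grouped into about $1/\epsilon$ epochs. A slowly moving client variable selects a new random Jacobian for each epoch.

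### 5.1 Construction

**Parameters.** For a small constant $c_1$, let

$$
n=2\lfloor c_1/\epsilon\rfloor,\quad \eta=1/n,\quad N=n^2,\quad m=\lfloor\min\{D,\epsilon^2d\}/4\rfloor,\quad k=mn^2\le d/4.
$$

The hypotheses of Theorem 4.6 let us take $n$ and $m/r$ larger than any given constant. An index $i=(e-1)n+j$, with $e,j\in[n]$, has *epoch* $e(i)=e$ and *position* $j$.

Write $\theta_c=(\eta x,\tau)$ with $x\in\mathbb R^{d_0}$ and $\tau\in\mathbb R^m$, ignoring any remaining coordinates. Write $\theta_s=(\eta w_1,\dots,\eta w_N)$ with $w_i\in\mathbb R^m$.

**Secrets and samples.** The *secrets* are drawn once and define the instance. They include independent uniform unit vectors $u_1,\dots,u_N,v_1,\dots,v_n\in\mathbb R^m$ and targets $a_i\sim\mathcal N(0,I_{d_0}/d_0)$. A *sample* consists of matrices $J_1,\dots,J_n\in\mathbb R^{m\times d_0}$ and labels $y_1,\dots,y_N\in\mathbb R^m$. There are two families, and all underlying Gaussian entries are independent.

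- **Family I** has $d_0=k$. The entries of $J_e$ are $\mathcal N(0,1/k)$, and $y_i=J_{e(i)}a_i+\zeta_i$ with $\zeta_i\sim\mathcal N(0,I_m/k)$.
- **Family II** has $d_0=\lfloor d/2\rfloor$. The secrets include matrices $A_e\in\mathbb R^{k\times d_0}$ with $\mathcal N(0,1/d_0)$ entries. A sample has $J_e=Y_eA_e+G_e$, where $Y_e\in\mathbb R^{m\times k}$ has $\mathcal N(0,1/k)$ entries and $G_e$ has $\mathcal N(0,1/d_0)$ entries. If $i$ has epoch $e$ and position $j$, then $a_i$ is row $j$ of $A_e$ and $y_i$ is column $j$ of $Y_e$.

In Family II, the $n$ targets of an epoch are hidden among $k$ rows. An algorithm can learn about $P$ rows at once, but it cannot tell in advance which rows matter. This produces the threshold $P\approx k/n\approx D/\epsilon$.

Call the secrets *good* if all $\|a_i\|\in[0.99,1.01]$, all $\|A_e\|\le3$, and distinct vectors within each of the lists $(a_i)$, $(u_i)$, $(v_e)$ have inner product at most $0.01$ in absolute value. Call a sample *good* if all $\|J_e\|\le12$ and all $\|y_i\|\le12\eta$. By Gaussian concentration, the secrets are good with probability at least $1-CN^2e^{-cm}$. Given good secrets, the same bound holds for each sample. In the instance, a sample that is not good is replaced by zeros.

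**Building blocks.** Let $H(x)=\sqrt{1+\|x\|^2}$ and $\rho(x)=x/H(x)$, in any dimension. Fix smooth nondecreasing functions $\psi,\phi,\chi$ with compactly supported derivatives such that:

- $\psi=0$ on $(-\infty,0.8]$ and $\psi=1$ on $[0.9,\infty)$;
- $\phi=0$ on $(-\infty,0.5]$ and $\phi'\ge1$ on $[0.8,0.9]$;
- $\chi(t)=t$ on $[-2,2]$.

Define

$$
\alpha_i=\langle a_i,\rho(x)\rangle,\quad \beta_e=\langle v_e,\rho(\tau)\rangle,\quad s_i=\langle u_i,\rho(w_i)\rangle,\quad \pi_e=\frac1n\sum_{e(i)=e}\psi(s_i).
$$

For a vector $t$, the following *selectors* pick out its first unfinished coordinate:

$$
\omega_i(t)=\psi\Big(1-\psi(t_i)-\sum_{i'<i}\big(1-\psi(t_{i'})\big)\Big).
$$

**Client.** The activation has five blocks, of total width $3m+2\le D$, and is padded with zeros:

$$
\begin{gathered}
z_1=\sum_e\psi(\beta_e)J_e\rho(\eta x),\qquad z_2=\eta^2\sum_i\psi(\alpha_i)u_i,\qquad z_3=\rho(\tau),\\
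z_4=\eta^2H(x)+\eta H(\tau),\qquad z_5=\eta^2\log\frac{H(\eta x)}{H(x)}.
\end{gathered}\tag{3}
$$

**Server.** For a large constant $C_0$,

$$
\begin{aligned}
h&=z_4+\eta^2\sum_i\big[H(w_i)-C_0\phi(s_i)-60\,\omega_i(s)\,b_i\big]-60\eta\sum_e\omega_e(\pi)\langle v_e,z_3\rangle,\\
b_i&=\chi\big(\eta^{-3}\exp(z_5/\eta^2)\langle y_i,z_1\rangle\big)+(1+s_i)\Big[\psi\big(1-\|\eta^{-2}z_2-u_i\|^2\big)+\psi(\pi_{e(i)}+0.1)\Big].
\end{aligned}\tag{4}
$$

The block $z_5$ lets the server turn $\rho(\eta x)$ into $\eta\rho(x)$. If the client did this itself, its Jacobian would vary too quickly for Assumption 4.3.

### 5.2 Properties of the Construction

**Lemma 5.1 (Admissibility).** For good secrets, Assumptions 4.1–4.3 hold with a universal constant $C_2\ge1$ in place of one.

**Lemma 5.2 (No early stationary point).** For good secrets, $\|\nabla\mathcal L(\theta)\|\ge\eta/20$ whenever $s_i<0.9$ for some $i$.

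**Lemma 5.3 (Slow progress).** Let

$$
q_0=n^2\Big(1+\frac kP\Big)\ \text{ in Family I},\qquad q_0=\frac{n^2d}{P}\min\Big\{1,\frac1n+\frac{mn}P\Big\}\ \text{ in Family II},
$$

and let $q=\lfloor cq_0/r^6\rfloor$. For any algorithm with at most $qN/2$ rounds, with probability at least $1/2$ the secrets are good and the output has $s_N<1/2$.

## 6 Discussions

**Memory and precision.** Algorithm 1 stores $\widetilde O(D/\epsilon^2)$ vectors in $\mathbb R^d$, so it gives up the inference-level memory of HO-SFL. It also assumes exact evaluations. Theorem 4.6 allows unlimited memory and precision, and therefore applies to restricted algorithms too.

**Scope of the lower bound.** Theorem 4.6 does not cover algorithms that revisit samples from earlier rounds or exploit a known client architecture. It also does not cover the smaller class in which every sample's server loss is $O(1)$-smooth.

**Remaining gaps.** We have not optimized the logarithms or tracked the constants in the assumptions. The lower bound leaves open the case where $D$ or $\epsilon^2d$ is below order $\log(d/\epsilon)$.

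## 7 Conclusion

Under the conditions of Theorem 4.6, the minimax round complexity of hybrid-order split learning with fresh samples is the HO-SFL bound with $d$ replaced by $d_{\rm eff}$, up to logarithmic factors. HO-SFL is near-optimal for few perturbations or a wide cut. With a large client and more than $D/\epsilon$ perturbations, inner products between activation differences save a factor of up to $1/\epsilon$.

## Appendix A: Proofs

### A.1 Notation and Tools

Write $\|X\|_{L^r}=(\mathbb E\|X\|^r)^{1/r}$. We use five standard facts.

**(T1)** An $a\times b$ standard Gaussian matrix has norm above $\sqrt a+\sqrt b+t$ with probability at most $e^{-t^2/2}$. If $u$ is a uniform unit vector in $\mathbb R^m$ and $\|y\|\le1$, then $\Pr(\langle u,y\rangle\ge t)\le e^{-mt^2/2}$.

**(T2)** (Koltchinskii and Lounici, 2017.) Let $\|\Sigma'\|\le1$ and $\gamma=(\operatorname{tr}\Sigma'+r)/m_0$. With probability at least $1-e^{-r}$, the empirical second moment of $m_0$ independent $\mathcal N(0,\Sigma')$ vectors is within $C(\sqrt\gamma+\gamma)$ of $\Sigma'$.

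**(T3)** (Chen, Gittens and Tropp, 2012, Theorem A.1, after symmetrization and dilation.) Let $\bar W$ average $n_0$ independent copies of an $a\times b$ random matrix $W$, where $a+b\ge3$. Let $v=\max\{\|\mathbb EWW^\top\|,\|\mathbb EW^\top W\|\}$. If $r\ge\max\{2\log(a+b),\log n_0\}$, then

$$
\|\bar W-\mathbb EW\|_{L^r}\le C\sqrt{rv/n_0}+Cr\|W\|_{L^r}/n_0.
$$

**(T4)** (Burkholder, 1988, with Minkowski's inequality.) Martingale differences $X_t$ in a Hilbert space satisfy $\|\sum_tX_t\|_{L^r}\le r\big(\sum_t\|X_t\|_{L^r}^2\big)^{1/2}$ for $r\ge2$.

**(T5)** Let a standard Gaussian matrix $W$ with $m$ rows be multiplied by $p$ adaptively chosen, linearly independent vectors. Let $B$ hold their Gram–Schmidt orthonormalization. Then $Z=WB$ is standard Gaussian and independent of the prior information. Given that information and $Z$,

$$
\mathbb E[W\mid\cdot\,]=ZB^\top,\qquad \mathbb E[W^\top W\mid\cdot\,]=mI+B(Z^\top Z-mI)B^\top.
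$$

Indeed, by induction, $W$ remains standard Gaussian on the orthogonal complement of the queried vectors. Conditioning on later data that depend on $W$ only through $Z$ does not change these formulas.

### A.2 Proof of Proposition 4.4

Let $\Sigma=\mathbb E[M^\top M]$, $S=\Sigma+\delta^2I$ and $K=\Omega^\top\Sigma\Omega+\delta^2I$.

**Conditioning on $\Omega$.** The matrix $\Sigma S^{-1}$ has norm at most one and trace at most $D/\delta^2$. By (T2), with probability at least $1-e^{-r}$,

$$
\Sigma^{1/2}\Omega\Omega^\top\Sigma^{1/2}+\delta^2I\succeq S/2. \tag{5}
$$

For fixed $M$, (T1) gives $\Pr(\|M\Omega\|>2+t)\le e^{-m_0t^2/2}$, because $m_0\ge D$. Since $m_0\ge Cr$, the variable $\|M\Omega\|^{4r}\mathbf 1\{\|M\Omega\|>3\}$ has mean at most $Ce^{-m_0/4}\le\delta^2e^{-r}$. By Markov's inequality, with probability at least $1-e^{-r}$ over $\Omega$,

$$
\mathbb E_M\big[\|M\Omega\|^{4r}\mathbf 1\{\|M\Omega\|>3\}\big]\le\delta^2. \tag{6}
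$$

Fix $\Omega$ satisfying (5) and (6). Then $\|M\Omega\|_{L^{4r}}\le4$ and $\mathbb E\|M\Omega\|^2\le10$, so $\operatorname{tr}(\Omega^\top\Sigma\Omega)\le10D$. The matrix $Q=\mathbb E[M^\top M\Omega\Omega^\top M^\top M]$ satisfies

$$
Q\preceq\mathbb E\big[\|M\Omega\|^2M^\top M\big]\preceq9S,\qquad \operatorname{tr}Q\le10D.
$$

**Bounding the sampling error.** For every positive semidefinite $B$, Gaussian fourth moments give

$$
\mathbb E[UU^\top BUU^\top]=(1+1/p)B+(\operatorname{tr}B/p)I, \tag{7}
$$

and likewise for $V$. We have $X=UU^\top M^\top M\Omega VV^\top$ and $\mathbb EX=\Sigma\Omega$. Applying (7) twice, and using $(M^\top M)^2\preceq M^\top M$, gives

$$
\begin{aligned}
\mathbb E[X^\top X]&\preceq(2+d/p)\big(2\Omega^\top\Sigma\Omega+(10D/p)I\big)\preceq C\delta^2\nu K,\\
\mathbb E[XX^\top]&\preceq(2+m_0/p)\big(2Q+(10D/p)I\big)\preceq C\delta^2\nu S.
\end{aligned}
$$

Let $W=S^{-1/2}XK^{-1/2}$. Since $S^{-1},K^{-1}\preceq\delta^{-2}I$, both $\mathbb EWW^\top$ and $\mathbb EW^\top W$ have norm at most $C\nu$. Moreover,

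$$
\|W\|\le\delta^{-2}\|U\|\,\|MU\|\,\|M\Omega V\|\,\|V\|.
$$

By (T1), the $L^{4r}$ norm of $U$ is at most $C\sqrt{1+(d+m_0)/p}$. Those of the other three factors are at most $C\sqrt{1+m_0/p}$. Hölder's inequality gives $\|W\|_{L^r}\le C\nu$.

The hypothesis on $r$ allows us to apply (T3). With $n_0=\lceil Cr\nu\rceil$ and Markov's inequality, $\|\bar W-\mathbb EW\|\le1/10$ with probability at least $1-e^{-r}$. On this event,

$$
\|S^{-1/2}(\hat X-\Sigma\Omega)K^{-1/2}\|\le1/5. \tag{8}
$$

**Bounding the missed directions.** Let $v$ be a unit vector with $\hat X^\top v=0$. By (8),

$$
\|K^{-1/2}\Omega^\top\Sigma v\|^2\le(v^\top\Sigma v+\delta^2)/25.
$$

Put $B=\Sigma^{1/2}\Omega$, so that $BK^{-1}B^\top=I-\delta^2(BB^\top+\delta^2I)^{-1}$. By (5), the left side is at least

$$
v^\top\Sigma v-2\delta^2v^\top\Sigma S^{-1}v\ge v^\top\Sigma v-2\delta^2.
$$

Hence $v^\top\Sigma v\le4\delta^2$. Inequality (1), with $M$ in place of $J$, completes the proof. ∎

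### A.3 Proof of Theorem 4.5

Assume first that $d_{\rm eff}<d$. Then $D<\epsilon^2d$ and $P>1/\epsilon\ge5$.

**Finite differences.** Assumption 4.3 gives

$$
\|\mu^{-1}(f(\theta_c+\mu u;\xi)-f(\theta_c;\xi))-Ju\|\le\mu\|u\|^2/2.
$$

The algorithm chooses $\mu$ after drawing its directions. It takes $\mu$ small enough that each matrix $X$ has error at most $\delta^2/10$ and each gradient estimate below has error at most $\epsilon/100$.

**Gradient estimation.** Draw $u_1,\dots,u_P\sim\mathcal N(0,\Pi_t)$ independently. Up to the finite-difference error, one round gives

$$
\Big(\frac1P\sum_{j=1}^Pu_j\,\lambda^\top Ju_j,\ \nabla_{\theta_s}\ell\Big).
$$

Its mean is $\bar g^t=(\Pi_t\nabla_{\theta_c}\mathcal L(\theta^t),\nabla_{\theta_s}\mathcal L(\theta^t))$. By (7), its variance is at most $3+\operatorname{rank}(\Pi_t)/P$.

Form $Cr$ independent group means, each from $C\epsilon^{-2}(1+\operatorname{rank}(\Pi_t)/P)$ rounds. Each lies within $\epsilon/24$ of $\bar g^t$ with probability at least $0.9$. By Hoeffding's inequality, more than half do so with probability at least $1-e^{-r}$. Let $g^t$ be a group mean that is within $\epsilon/12$ of more than half of the group means, or zero if there is none. Two majorities intersect, so $\|g^t-\bar g^t\|\le\epsilon/8$ on this event.

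**Descent.** Steps have length $\epsilon/4$ and $2^{\bar l}\epsilon\ge1$, so $\|M_t\|\le2^{l(t)}\epsilon$. Proposition 4.4 therefore applies to each sketch, conditionally on the past. All sketches and estimates succeed except with probability $4N_0e^{-r}\le\epsilon^4/400$. On success, (2) gives

$$
\|(I-\Pi_t)\nabla_{\theta_c}\mathcal L(\theta^t)\|\le\sum_{s\in I_t}2\delta_s2^{l(s)}\epsilon\le\epsilon/8.
$$

This step uses the uniformity in $\lambda$, since $\theta^t$ depends on the earlier sketches. Thus $\|g^t-\nabla\mathcal L(\theta^t)\|\le\epsilon/4$.

If $\|g^t\|>\epsilon/2$, smoothness shows that the step lowers $\mathcal L$ by more than $\epsilon^2/16-\epsilon^2/32=\epsilon^2/32$. The algorithm therefore stops within $N_0$ iterations, at a point with gradient norm at most $3\epsilon/4$. On failure, the gradient norm is at most $\sqrt2+N_0\epsilon/4\le10/\epsilon$. Altogether,

$$
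\mathbb E\|\nabla\mathcal L(\hat\theta)\|^2\le9\epsilon^2/16+\epsilon^2/4\le\epsilon^2.
$$

**Number of rounds.** At level $l$ we have $m_0=\widetilde O(4^lD)=\widetilde O(d)$, and there are $O(2^{-l}N_0)$ sketches. Their total cost is

$$
\widetilde O\Big(\sum_{l\le\bar l}2^{-l}N_0\cdot4^l\,\frac dP\Big(1+\frac{4^lD}P\Big)\Big)=\widetilde O\Big(\frac d{P\epsilon^3}+\frac{dD}{P^2\epsilon^5}\Big).
$$

Since $\operatorname{rank}\Pi_t=\widetilde O(D/\epsilon^2)$, gradient estimation costs $\widetilde O(\epsilon^{-4}+D/(P\epsilon^6))$ rounds. The sum is the claimed bound.

If $d_{\rm eff}=d$, omit the sketches and set $\Pi_t=I$. The same argument gives $\widetilde O(\epsilon^{-4}(1+d/P))$. ∎

### A.4 Proof of Lemma 5.1

**Disjoint supports.** The closed sets $\{\alpha_i\ge0.8\}$ are pairwise disjoint, since $\|a_i+a_{i'}\|<1.6$ for $i\ne i'$. The same holds for the sets $\{\beta_e\ge0.8\}$. On the closed support of $\omega_i$,

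$$
\psi(t_i)+\sum_{i'<i}(1-\psi(t_{i'}))\le0.2.
$$

The selectors therefore also have disjoint closed supports.

The inequality $(\psi')^2\le2\|\psi''\|_\infty(1-\psi)$ shows that the inner argument of $\omega_i$ has gradient norm at most $C$ on this support. Its Hessian is diagonal and bounded. Thus $\omega_i$ has first and second derivatives of norm at most $C$, and so does $\omega_i(s)$ as a function of $w$.

The functions $\pi_e$ depend on disjoint blocks of $w$. Their gradients have norm at most $C/\sqrt n$, and their Hessians at most $C/n$. By the chain rule, $\omega_e(\pi)$ satisfies these two bounds as well.

**Regularity.** Locally, each sum in (3) has at most one nonzero term. The first two derivatives of $z_1$, $z_3$ and $\eta H(\tau)$ in $\theta_c=(\eta x,\tau)$ are therefore bounded by $C$. Each remaining term of (3) is $\eta^2$ times a function of $x$ with bounded first and second derivatives, so the same holds for it.

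At a true activation $z_5\le0$, and so $\|\nabla_{z_1}h\|\le C\max_i\|y_i\|/\eta\le C$. Also $|\partial_{z_5}h|\le60\sup_t|t\chi'(t)|$. The derivatives in $z_2,z_3,z_4$ are bounded directly from (4). This proves Assumption 4.3.

**The expected loss.** Let $X_{e,i}=\eta^{-2}J_e^\top y_i$ and $\|v\|\le1$. Before truncation, $\langle X_{e,i},v\rangle$ is the average of the $m$ independent products $(\sqrt kJ_ev)_l(\sqrt ky_i)_l$. Each factor is a centered Gaussian with variance at most $10$. If $e=e(i)$, each product has mean $\langle a_i,v\rangle$. Hence, before truncation,

$$
\mathbb E\langle X_{e,i},v\rangle^2\le C,\qquad \mathbb EX_{e(i),i}=a_i,\qquad \operatorname{Var}\langle X_{e(i),i},v\rangle\le C/m. \tag{9}
$$

The first bound also holds after truncation.

At a true activation, $\exp(z_5/\eta^2)\rho(\eta x)=\eta\rho(x)$. Since $\|tu_{i'}-u_i\|^2>0.99$ for $i'\ne i$ and all real $t$, we also have

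$$
\psi(1-\|\eta^{-2}z_2-u_i\|^2)=\tilde\psi(\alpha_i),\qquad \tilde\psi(t):=\psi\big(1-(1-\psi(t))^2\big).
$$

The function $\tilde\psi$ is nondecreasing and equals one on $[0.9,\infty)$. Consequently $\mathcal L=\eta^2F$, where

$$
\begin{aligned}
F&=H(x)+nH(\tau)+\sum_i\big[H(w_i)-C_0\phi(s_i)-60\,\omega_i(s)\bar b_i\big]-60n\sum_e\omega_e(\pi)\beta_e,\\
\bar b_i&=\bar\alpha_i+(1+s_i)\big[\tilde\psi(\alpha_i)+\psi(\pi_{e(i)}+0.1)\big],\\
\bar\alpha_i&=\mathbb E\,\chi\Big(\sum_e\big\langle X_{e,i},\psi(\beta_e)\rho(x)\big\rangle\Big).
\end{aligned}\tag{10}
$$

**Smoothness, gap and variance.** The map $\Phi=\psi(\beta_e)\rho(x)$ has bounded first and second derivatives in $(x,\tau)$, and locally only one $e$ contributes. Along a unit direction, (9) gives

$$
|\partial\bar\alpha_i|\le C\,\mathbb E|\langle X_{e,i},\partial\Phi\rangle|\le C,\qquad |\partial^2\bar\alpha_i|\le C\,\mathbb E\big[\langle X_{e,i},\partial\Phi\rangle^2+|\langle X_{e,i},\partial^2\Phi\rangle|\big]\le C.
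$$

So $\bar b_i$ and its first two derivatives are bounded by $C$.

The Hessian of $\mathcal L$ equals the Hessian of $F$ in the coordinates $(x,n\tau,w)$. In (10), the terms involving $H$ and $\phi$ contribute a bounded block-diagonal matrix. Each selector sum locally has one term, whose Hessian is bounded by the estimates above. Thus $\nabla\mathcal L$ is $C$-Lipschitz. Also $F(0)\le CN$ and $F\ge-CN$, so the gap is at most $C$.

Finally, $\|\nabla_{\theta_c}\ell\|\le C$ by regularity. The only random part of $\nabla_{\theta_s}\ell$ is $-60\eta^2\sum_i\chi(\cdot)\nabla_{\theta_s}\omega_i(s)$, which has norm at most $C\eta$. These bounds justify differentiation under the expectation and give Assumption 4.2. ∎

### A.5 Proof of Lemma 5.2

**Lemma A.1.** If $\|a\|\in[0.99,1.01]$, $\gamma\ge60$ and $\langle a,\rho(x)\rangle\le0.9$, then $g=\nabla H(x)-\gamma\nabla\langle a,\rho(x)\rangle$ has norm at least $0.1$.

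*Proof.* Put $y=\rho(x)$, $t=\langle a,y\rangle$ and $\kappa=1/H(x)$. Then $\|y\|^2=1-\kappa^2$ and $g=y-\gamma\kappa(a-ty)$, so

$$
\langle g,y\rangle=\|y\|^2-\gamma\kappa^3t,\qquad \langle g,a\rangle=t-\gamma\kappa(\|a\|^2-t^2).
$$

If $t<-0.9$, the first identity gives $\|g\|\ge\|y\|^2>0.1$. Suppose that $|t|\le0.9$ and $\|g\|<0.1$. The second identity gives $\gamma\kappa\le1.001/0.17<6$, and hence $\kappa\le0.1$. The first then gives $\langle g,y\rangle\ge0.99-0.06$, a contradiction. ∎

Let $i$ be the first index with $s_i<0.9$, and let $e=e(i)$. We have

$$
\nabla\mathcal L=\eta\,(\nabla_xF,\ n^{-1}\nabla_\tau F,\ \nabla_wF).
$$

It suffices to show that one of these three blocks has norm at least $1/20$. Write $\nabla_{w_i}F=\nabla H(w_i)-\gamma\nabla s_i$.

**Case 1: $s_i\ge0.8$.** Since $|\partial\pi_e/\partial s_i|\le C/n$, the two selector sums in (10) have $s_i$-derivatives bounded by a constant $C$ that does not depend on $C_0$. Thus $\gamma\ge C_0-C$. We fix $C_0$ so that this is at least $60$, and Lemma A.1 applies.

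In the remaining cases $s_i<0.8$. Under small changes of $(x,\tau,w_i)$, we then have $\omega_i(s)=1$, all other $\omega_{i'}(s)$ vanish, and $\pi$ is constant.

**Case 2: $\alpha_i\ge0.9$ or $\pi_e\ge0.8$.** Here $\gamma=C_0\phi'(s_i)+60[\tilde\psi(\alpha_i)+\psi(\pi_e+0.1)]\ge60$, and Lemma A.1 applies.

**Case 3: $\pi_e<0.8$ and $\beta_e<0.9$.** Every earlier epoch has $\pi_{e'}=1$, so $\omega_e(\pi)=1$. Therefore

$$
n^{-1}\nabla_\tau F=\nabla H(\tau)-60\nabla\beta_e-(60/n)\nabla_\tau\bar\alpha_i.
$$

By Lemma A.1, its norm is at least $0.1-C/n\ge1/20$.

**Case 4: $\alpha_i<0.9$ and $\beta_e\ge0.9$.** Only epoch $e$ contributes to $\bar\alpha_i$, and it has weight one. Let $X$ be the untruncated $X_{e,i}$. By (9) and Chebyshev's inequality, the event that the sample is not good or $|\langle X,\rho(x)\rangle|>2$ has probability at most $C/m$. Off this event, truncation has no effect and $\chi'=1$. Cauchy–Schwarz and (9) give $\|\nabla_x\bar\alpha_i-\nabla_x\alpha_i\|\le C/\sqrt m$. Hence $\nabla_xF$ is within $C/\sqrt m$ of

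$$
\nabla H(x)-60\big[1+(1+s_i)\tilde\psi'(\alpha_i)\big]\nabla\alpha_i.
$$

By Lemma A.1, its norm is at least $0.1-C/\sqrt m\ge1/20$. ∎

### A.6 Proof of Lemma 5.3

**The schedule.** Give $q$ consecutive rounds, called *stage $i$*, to each index $i$ of position at most $n/2$, in increasing order. This accounts for $qN/2$ rounds. During stage $i$, with $e=e(i)$:

- a forward pass is *safe* if $\alpha_{i'}<0.8$ for all $i'\ge i$ and $\beta_{e'}<0.8$ for all $e'>e$;
- a server call is *safe* if $s_{i'}<1/2$ and $\|\eta^{-2}z_2-u_{i'}\|^2>0.2$ for all $i'\ge i$.

The output is *safe* if $s_N<1/2$.

**The shadow run.** This run uses unconditioned secrets and untruncated samples, with the algorithm extended arbitrarily to all transcripts. In stage $i$, it answers from (3) and (4) after two changes:

1. It sets $\alpha_{i'}=s_{i'}=0$ for $i'\ge i$, and $\beta_{e'}=0$ for $e'>e$.
2. It deletes $\psi(1-\|\eta^{-2}z_2-u_{i'}\|^2)$ for $i'\ge i$.

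These changes do not affect a safe forward pass. Near a safe server call, $\psi(s_{i'})=\phi(s_{i'})=0$ for $i'\ge i$, and so $\pi_e\le1/2$. It follows that $\omega_{i'}(s)=0$ for $i'>i$, that $\omega_{e'}(\pi)=0$ for $e'>e$, and that the bracket multiplying $1+s_i$ in $b_i$ vanishes. The changes therefore do not affect a safe server call either, including its gradients.

Thus the true and shadow runs coincide if the secrets and samples are good and every shadow query is safe. From now on we study the shadow run.

A stage-$i$ answer depends only on the query and on:

- $a_{i'}$ and $u_{i'}$ for $i'<i$, and $v_{e'}$ for $e'\le e$;
- for a forward pass, the products $J_{e'}\rho(\eta x)$ with $e'\le e$;
- for a server call, at most one label $y_{i'}$ with $i'\le i$, whose index is determined by the query and $u_1,\dots,u_{i-1}$.

The last point holds because the selectors have disjoint closed supports.

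In particular, the transcript through stage $i$ is independent of $u_{i'}$ for $i'\ge i$, of $v_{e'}$ for $e'>e$, and of the targets of later epochs. For a unit vector $u$, the inequality $\|z-u\|^2\le0.2$ implies $\langle u,z/\|z\|\rangle\ge\sqrt{0.8}$. By (T1) and Gaussian tails, each safety condition on these vectors, including the one for the output, fails with probability at most $e^{-cm}$. The next lemma handles the remaining conditions.

**Lemma A.2.** Fix $i\in[N]$. Let $\hat a=\rho(x)$ for a given shadow forward pass made in a stage $i''\le i$ of epoch $e(i)$. Then $\Pr(\langle a_i,\hat a\rangle\ge0.8)\le4^{-r}$.

*Proof.* Condition on the algorithm's randomness, on all vectors $u$ and $v$, and on all secrets and sample components of other epochs. Drop the epoch index, write $a=a_i$, and let $j$ be the position of $i$. We consider the rounds $t$ of this epoch up to the end of stage $i$. There are at most $nq$ *early* rounds, which precede stage $i$, and at most $q$ *late* rounds, which belong to it.

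**Step 1: Integration by parts.** Define data $\mathcal D$ and a vector $\tilde R$ as follows.

- In Family I, $\mathcal D$ contains the other targets, all $J_t$, the labels with index below $i$, and the late labels $y_{i,t}$. Set $\tilde R=\sum_{t\text{ late}}J_t^\top\zeta_{i,t}$.
- In Family II, $\mathcal D$ contains the other rows of $A$ and all pairs $(Y_t,J_t)$. Set $\tilde R=\sum_tG_t^\top y_{i,t}$.

In both cases $\hat a$ is a function of $\mathcal D$. Up to constants, the conditional log-densities of $a$ are, respectively,

$$
-\frac k2\|a\|^2-\frac k2\sum_{t\text{ late}}\|y_{i,t}-J_ta\|^2,\qquad -\frac{d_0}2\|a\|^2-\frac{d_0}2\sum_t\|J_t-Y_tA\|_F^2.
$$

Both densities are Gaussian, with log-gradient $d_0(\tilde R-a)$. Let $X=\langle a,\hat a\rangle$. Integration by parts along $\hat a$ (Stein's identity) gives

$$
\mathbb EX^r=\mathbb E\big[X^{r-1}\langle\tilde R,\hat a\rangle\big]+\frac{r-1}{d_0}\,\mathbb E\big[X^{r-2}\|\hat a\|^2\big].
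$$

We may replace $\tilde R$ by $R=\mathbb E[\tilde R\mid\mathcal G]$ for any $\sigma$-field $\mathcal G$ that determines $a$ and $\hat a$. Hölder's inequality gives $\|X\|_{L^r}^2\le\|X\|_{L^r}\|R\|_{L^r}+r/d_0$, and so

$$
\|X\|_{L^r}\le\|R\|_{L^r}+\sqrt{r/d_0}.
$$

We have $\sqrt{r/d_0}\le0.1$. By Markov's inequality, it suffices to choose $\mathcal G$ with $\|R\|_{L^r}\le0.1$.

In both families, $\mathcal G$ will reveal the secrets first and then some observations from each round in turn. Later rounds depend on a round's sample only through these observations. Each term of $R$ is therefore the conditional expectation given the information up to its own round. Each term of $\tilde R$ has mean zero given the secrets and the preceding rounds. Hence the terms of $R$ are martingale differences, and (T4) applies.

We will also use that $\|Z^\top g\|_{L^r}\le Cr\sqrt{mp}$ for independent standard Gaussians $Z\in\mathbb R^{m\times p}$ and $g\in\mathbb R^m$.

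**Step 2: Family I.** Reveal the early rounds completely. In a late round, first reveal all noise vectors $\zeta_{i',t}$. Each query then reads at most one product of $W=\sqrt kJ_t$ with a known vector. Reveal these products, padded to $p=\min\{2P+2,k\}$ independent directions.

By (T5), the corresponding term of $R$ is $k^{-1}BZ^\top g$, where $g=\sqrt k\zeta_{i,t}$ is independent of $Z$. By (T4),

$$
\|R\|_{L^r}\le Cr^2\sqrt{qmp}/k=Cr^2\eta\sqrt{qp/k}\le Cr^2\sqrt{q/q_0}\le0.1,
$$

provided that the constant in the definition of $q$ is small enough.

**Step 3: Family II, late rounds.** In every round, first reveal the columns of $Y_t$ before column $j$. In a late round, also reveal column $j$. This determines all server answers as functions of the queries. Then reveal the products of $J_t$ read by the forward passes. Pad them to $p=\min\{P+1,d_0\}$ independent directions in $\mathbb R^{d_0}$, by a fixed rule that depends only on the queried directions.

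In a late round, these products amount to $p$ adaptive queries of $W=[\sqrt kY_{t,>j},\ \sqrt{d_0}G_t]$. Split the rows of $B$ in (T5) into blocks $B_1,B_2$ accordingly. The term of $R$ is $(kd_0)^{-1/2}B_2Z^\top g$, where $g=\sqrt ky_{i,t}$ is independent of $Z$. By (T4),

$$
\|R_{\rm late}\|_{L^r}\le Cr^2\eta\sqrt{qp/d_0}. \tag{11}
$$

**Step 4: Family II, early rounds.** Now use $W=[\sqrt kY_{t,\ge j},\ \sqrt{d_0}G_t]$. The vector $R_{\rm early}$ is the first row of

$$
\Xi=\sum_{t\text{ early}}\mathbb E\big[Y_{t,\ge j}^\top G_t\mid\mathcal G\big]\in\mathbb R^{k'\times d_0},\qquad k'=k-j+1\ge k/2.
$$

By (T5), each term equals $(kd_0)^{-1/2}B_1(Z^\top Z-mI)B_2^\top$. We claim that

$$
\big\|\,\|B_1(Z^\top Z-mI)\|_F\big\|_{L^r}\le Cr\sqrt{mp\min\{p,k\}}. \tag{12}
$$

If $p\le k$, this follows from $\|B_1\|\le1$ and Minkowski's inequality, since each entry of $Z^\top Z-mI$ has $L^r$ norm at most $Cr\sqrt m$. If $p>k$, use

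$$
\|B_1(Z^\top Z-mI)\|_F\le\|ZB_1^\top\|\,\|Z\|_F+m\sqrt k.
$$

The matrix $ZB_1^\top$ is a conditional expectation of $\sqrt kY_{t,\ge j}$. By Jensen's inequality and (T1), its $L^{2r}$ norm is at most $C\sqrt k$. The $L^{2r}$ norm of $\|Z\|_F$ is at most $C\sqrt{mp}$, and $m\le k<p$. This proves (12).

Applying (T4) with the Frobenius norm gives

$$
\big\|\,\|\Xi\|_F\big\|_{L^r}\le Cr^2\eta\sqrt{nqp\min\{p,k\}/d_0}.
$$

It remains to show that the first row carries only its share of this norm. For an orthogonal $k'\times k'$ matrix $O$, replace the rows $A_{\ge j}$ by $OA_{\ge j}$ and every $Y_{t,\ge j}$ by $Y_{t,\ge j}O^\top$. This preserves the joint law. It also fixes every $J_t$ and all targets and labels of position below $j$, and hence all early observations. It maps $\Xi$ to $O\Xi$.

Thus $R_{\rm early}$ has the law of $\Xi^\top v$, where $v$ is an independent uniform unit vector in $\mathbb R^{k'}$. For fixed $\Xi$, comparison with a Gaussian vector gives $\|\Xi^\top v\|_{L^r}\le C\sqrt{r/k'}\,\|\Xi\|_F$. Therefore

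$$
\|R_{\rm early}\|_{L^r}\le Cr^3\eta\sqrt{\frac{qp}{d_0}\cdot\frac{n\min\{p,k\}}k}. \tag{13}
$$

Since $k/(n\min\{p,k\})=\max\{mn/p,1/n\}$ and $p\le2P$, bounds (11) and (13) give $\|R\|_{L^r}\le Cr^3\sqrt{q/q_0}\le0.1$. ∎

To finish the proof of Lemma 5.3, note that there are at most $Cd\epsilon^{-4}$ rounds. There are therefore at most $Cd^2\epsilon^{-6}$ safety conditions, each failing with probability at most $e^{-cm}+4^{-r}$. We have $r\ge C_1\log(d/\epsilon)$ and $m\ge Cr$. By a union bound, with probability at least $1/2$ the secrets and all samples are good, and all shadow queries and the output are safe. On this event the true output has $s_N<1/2$. ∎

### A.7 Proof of Theorem 4.6

Replace $f$ by $f/C_2$ and $h(z,\cdot)$ by $C_2^{-2}h(C_2z,\cdot)$. The oracles carry the same information as before. By Lemma 5.1, good secrets now give instances that satisfy Assumptions 4.1–4.3, with $d_s=Nm\le D/\epsilon^2$. Choose $c_1$ so that $\eta/(20C_2^2)\ge2\epsilon$.

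Consider an algorithm with at most $qN/2$ rounds. By Lemma 5.3 and averaging, there is a fixed good choice of secrets for which the output has $s_N<1/2$ with probability at least $1/2$. Lemma 5.2 then gives $\mathbb E\|\nabla\mathcal L(\hat\theta)\|^2\ge2\epsilon^2$. Hence $T^*>qN/2$.

If $q\ge1$, this gives $T^*\ge cNq_0/r^6$. If $q=0$, then $q_0\le Cr^6$. Since $P\le d$ implies $q_0\ge n$, we get $Nq_0\le Cr^{18}$, while $T^*\ge1$. In both cases $T^*=\widetilde\Omega(Nq_0)$.

Since $k\asymp\min\{d,D/\epsilon^2\}$, Family I yields

$$
T^*=\widetilde\Omega\Big(\epsilon^{-4}\Big(1+\frac{\min\{d,D/\epsilon^2\}}P\Big)\Big).
$$

This proves the theorem when $D\ge\epsilon^2d$. Otherwise $m\asymp D$, and Family II yields

$$
T^*=\widetilde\Omega\Big(\epsilon^{-4}\,\frac dP\min\Big\{1,\ \epsilon+\frac D{\epsilon P}\Big\}\Big).
$$

Finally, $d_{\rm eff}\le d\min\{1,\epsilon+D/(\epsilon P)\}+D/\epsilon^2$, so the larger of these two bounds proves the theorem. ∎
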